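# Regular Solutions of Pointwise Quasi-Variational Inclusions in $H^m$ Generically Have No Corners in Dimension at Least $2m$

Claude

*Autonomous unpublished manuscript*

We study quasi-variational inclusions in Sobolev spaces $H^m(\Omega)$, $\Omega\subset\mathbb R^n$, that depend on finitely many parameters. The single-valued data are $C^1$, while the multivalued term is built from an arbitrary maximal monotone operator acting pointwise. For $n\ge 2m$ and every load outside a negligible set, we prove that branches of regular solutions, such as those given by the usual smallness condition, have no corner at any parameter value. They are differentiable everywhere if the resolvent is directionally differentiable, and are $C^1$ for one-sided obstacle and Signorini constraints in $H^1$. The condition $n\ge2m$ is sharp.

*Key Words:* quasi-variational inclusions; sensitivity analysis; resolvent equations; generic differentiability.

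## 1. INTRODUCTION

Obstacle, contact and friction problems lead to inclusions $f\in Tu+A(u,u)$, where $A$ is maximal monotone in its first argument. Sensitivity analysis asks how the solution moves when the data depend on a parameter $\lambda$. Following Dafermos [5], Noor and Noor [12] used resolvent equations to obtain continuous and Lipschitz dependence under a smallness condition. They also named differentiability of the solution as a goal, but gave no result on it. *Directional* differentiability was established for variational inequalities by Mignot [10] and Haraux [8], and for quasi-variational problems by Alphonse, Hintermüller and Rautenberg [1], Wachsmuth [17, 18], and Christof and Wachsmuth [4]. The directional derivative is in general nonlinear. For the obstacle problem it is linear in the load exactly under strict complementarity [14], which is a condition on the unknown solution.

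Rademacher's theorem provides a derivative at almost every $\lambda$, but says nothing about the values at which contact or slip begins. The results of Serfaty and Serra [16] require a regular free boundary, and the generic regularity theory of Figalli, Ros-Oton and Serra [7] provides this, in low dimensions, only for almost every member of a family. In finite dimensions the exceptional values cannot be removed. Loss of strict complementarity is a stable singularity of one-parameter problems [9], as the example $u=\max(f+\lambda,0)$ shows.

We prove that a large class of continuum problems behaves differently. Let the multivalued term act pointwise in $H^m(\Omega)$ with $n\ge2m$, let the other data be $C^1$, and let $\lambda$ be finite dimensional. We consider regular solutions, meaning that a linearized coercivity condition holds. Then the pairs $(\lambda,f)$ at which the solution has a corner form a set of *infinite codimension*, so a generic load avoids them for all $\lambda$ at once. The load may be taken generic among smooth functions. No smoothness, polyhedricity or potential is required of the multivalued operator, and no symmetry or maximum principle is used. The result therefore applies to arbitrary pointwise convex constraints, to elastic contact with given friction, and to parabolic inclusions.

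If the resolvent is directionally differentiable, as assumed in [18], the solution is consequently differentiable at every parameter value. For one-sided constraints in $H^1$ it is $C^1$. For compact couplings of arbitrary size, the same conclusions hold for a finite-dimensional reduction of the problem.

Our covering by Lipschitz surfaces follows an idea of Zajíček [19]. For general Lipschitz maps, Preiss and Zajíček [13] showed that corners lie in a $\sigma$-directionally porous set, but such a set can contain a hyperplane. The new point is that tangent vectors to a pointwise monotone graph can be multiplied by nonnegative functions. When $n\ge2m$, this splits one corner into arbitrarily many independent ones.

## 2. PRELIMINARIES

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $m\ge0$ an integer, and $E$ a separable real Hilbert space. Put $\mathcal D=C^\infty(\overline\Omega)$, and let $\mathcal D_+$ be the set of its nonnegative elements. Let $H\neq\{0\}$ be a closed subspace of $H^m(\Omega;E)$ with $\mathcal DH\subset H$, and let $R:H\to H^*$ be the Riesz map. Functions act on $H^*$ by $\langle\phi\eta,v\rangle=\langle\eta,\phi v\rangle$. For $q=(v,\eta)\in P=H\times H^*$ we write
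$$\phi q=(\phi v,\phi\eta),\qquad Q_\psi(q)=\langle\eta,\psi v\rangle,\qquad L_0q=Rv+\eta .$$
The set
$$\mathcal C=\{q\in P: Q_\psi(q)\ge0\text{ for all }\psi\in\mathcal D_+\}$$
is closed and invariant under multiplication by real numbers. We identify operators with their graphs. By Minty's theorem, a monotone set $B\subset P$ is maximal if and only if $L_0B=H^*$. Its resolvent is $J=(R+B)^{-1}$.

**DEFINITION 2.1.** A maximal monotone operator $B\subset P$ is *pointwise* if $p-p'\in\mathcal C$ for all $p,p'\in B$.

For example, let $\varphi$ be proper, convex and lower semicontinuous on $H$, and suppose that
$$\varphi(u+\psi(v-u))+\varphi(v+\psi(u-v))\le\varphi(u)+\varphi(v)\qquad(\psi\in\mathcal D,\ 0\le\psi\le1);\tag{2.1}$$
compare [6]. Adding two subgradient inequalities shows that $\partial\varphi$ is pointwise. Condition (2.1) holds for sums of integrals of $j(x,v(x))$ over $\Omega$ and, if $m\ge1$, over $\partial\Omega$, whenever $j(x,\cdot)$ is convex with values in $(-\infty,\infty]$. This covers pointwise convex constraints, Signorini conditions and Tresca friction.

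Evolution problems are included by taking $E=L^2(0,1)$ and $H=L^2(0,1;H_0^1(\Omega))$. Let $\varphi$ be as above on $H_0^1(\Omega)$ and let $\varphi(y_0)<\infty$. Let $B$ be the closure of the set of pairs $(y,\dot y+\zeta)\in P$ with $y\in H^1(0,1;L^2(\Omega))$, $y(0)=y_0$ and $\zeta(s)\in\partial\varphi(y(s))$ a.e. Since $\psi$ does not depend on time, $B-B\subset\mathcal C$. The set $L_0B$ is closed by monotonicity and dense by [3, Theorem 3.6]. Hence $B$ is maximal monotone and pointwise.

From now on $B$ is any pointwise maximal monotone operator. Let $M\subset\mathbb R^k$ be open, and let
$$T:M\times H\to H^*,\qquad \Phi:M\times H\to H,\qquad g:M\times H\to C^m(\overline\Omega)$$
be $C^1$ maps with $g_\lambda(u)>0$ on $\overline\Omega$. Given a load $f\in H^*$, we seek $u\in H$ such that
$$f\in T_\lambda(u)+A_\lambda(u,u),\qquad A_\lambda(v,u)=g_\lambda(u)\,B\big(v-\Phi_\lambda(u)\big).\tag{2.2}$$
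Here $\Phi$ can describe a moving obstacle and $g$ a solution-dependent friction bound. Inclusion (2.2) says that the *state*
$$p=(y,\xi)=\big(u-\Phi_\lambda(u),\ (f-T_\lambda(u))/g_\lambda(u)\big)\tag{2.3}$$
belongs to $B$.

**DEFINITION 2.2.** A solution is *regular* if $I-\Phi'$ is invertible and the operator
$$G=\big(T'+(g'\,\cdot)\,\xi\big)(I-\Phi')^{-1}:H\to H^*$$
is coercive. The primes denote derivatives in $u$ at the solution.

Suppose, for instance, that
$$\begin{gathered}g=1,\quad T_\lambda\text{ is $\alpha$-strongly monotone and $\beta$-Lipschitz},\\ \Phi_\lambda\text{ is $\gamma$-Lipschitz},\quad\gamma<\alpha/\beta.\end{gathered}\tag{2.4}$$
Then $T_\lambda(I-\Phi_\lambda)^{-1}$ is strongly monotone and Lipschitz [17, Lemma 3.3]. Thus (2.2) has exactly one solution for each $(\lambda,f)$, and it is regular. The bound $\gamma<\alpha/\beta$ is due to Nesterov and Scrimali [11], and is weaker than the bound $\alpha>\beta\sqrt{\gamma(2-\gamma)}$, $\gamma<1$, of [12].

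Near a regular solution, the inverse function theorem solves $y=u-\Phi_\lambda(u)$ as $u=U(\lambda,y)$. Then (2.2) becomes
$$F(\lambda,p)=f,\quad p\in B,\qquad F(\lambda,y,\xi)=T_\lambda(U(\lambda,y))+g_\lambda(U(\lambda,y))\,\xi .\tag{2.5}$$
With $z=L_0p$, this is the resolvent equation $F(\lambda,Jz,z-RJz)=f$. The map $F$ is $C^1$, and its derivative in $p$ at the given solution is
$$L(v,\eta)=Gv+g\eta .$$
The next lemma is a form of the usual contraction argument; see [12, 15].

**LEMMA 2.1.** *Let $\bar u$ be a regular solution for $(\bar\lambda,\bar f)$.*

(a) *There is $c>0$ such that $\|q\|\le c\|Lq\|$ for all $q\in\mathcal C$.*

(b) *$L$ maps every pointwise maximal monotone graph onto $H^*$.*

(c) *For $(\lambda,f)$ near $(\bar\lambda,\bar f)$, problem (2.2) has exactly one solution near $\bar u$. It is regular, and both it and its state are Lipschitz in $(\lambda,f)$.*

*Proof.* For $q=(v,\eta)\in\mathcal C$, smooth approximation of $g$ gives $Q_g(q)\ge0$. Hence $\langle Gv,v\rangle\le\langle Lq,v\rangle$. This bounds $v$, and $\eta=(Lq-Gv)/g$ gives (a). The same estimate holds, with a common $c$, for $L_s=(1-s)L_0+sL$, $0\le s\le1$.

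If $L_s$ maps a pointwise maximal monotone graph onto $H^*$, its inverse is $c$-Lipschitz. By the contraction principle, $L_{s'}$ is then onto whenever $c|s'-s|\|L-L_0\|<1$. Starting from $s=0$ gives (b).

Finally, (2.5) is equivalent to $p=(L|_B)^{-1}(f+Lp-F(\lambda,p))$. For $(\lambda,f)$ near $(\bar\lambda,\bar f)$, the right side is a uniform contraction of a small closed ball of $B$ about $\bar p$, and is Lipschitz in $(\lambda,f)$. Regularity is an open condition, so (c) follows. ∎

For fixed $f$, we call the map $\lambda\mapsto u(\lambda)$ of (c) a *regular branch*. We write $u'(\lambda;h)$ for the limit in norm of $(u(\lambda+th)-u(\lambda))/t$ as $t\downarrow0$.

**DEFINITION 2.3.** A branch has a *corner* at $\lambda$ if, for some $h_1,h_2\in\mathbb R^k$, the three derivatives below exist and
$$u'(\lambda;h_1)+u'(\lambda;h_2)\ne u'(\lambda;h_1+h_2).$$

The case $h_2=-h_1$ is that of different left and right derivatives along a line. We need a corresponding notion for the graph $B$.

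**DEFINITION 2.4.** For $p\in B$, let $\mathcal T(p)$ be the set of $e\in P$ such that $\operatorname{dist}(p+te,B)=o(t)$ as $t\downarrow0$. We call $p$ *singular* if $e_1+e_2-e_3\notin\mathcal C$ for some $e_1,e_2,e_3\in\mathcal T(p)$.

The set $\mathcal T(p)$ is a cone containing $0$, and $\mathcal T(p)-\mathcal T(p)\subset\mathcal C$.

**DEFINITION 2.5.** A set $\mathcal N\subset H^*$ is *negligible* if, for every dense linear subspace $X\subset H^*$, it is covered by countably many closed sets, each of which meets all translates of some nonzero finite-dimensional subspace of $X$ in Lebesgue null sets.

Countable unions of negligible sets are negligible. A negligible set meets every continuously and densely embedded Fréchet space in a meagre set. It is also null for every Gaussian measure of full support. To see this, take $X$ to be the Cameron–Martin space, and use Fubini's theorem and quasi-invariance under $X$ [2].

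## 3. MAIN RESULTS

We first show that one tangent vector to $B$ generates many others.

**LEMMA 3.1.** *If $e\in\mathcal T(p)$ and $\phi\in\mathcal D_+$, then $\phi e\in\mathcal T(p)$.*

*Proof.* We may assume that $0\le\phi\le1$. By Minty's theorem there are $q_t\in(B-p)/t$ with $L_0q_t=L_0(\phi e)$, and monotonicity shows that they are bounded. We have $q_t-\phi e=(w_t,-Rw_t)$ for some $w_t\in H$, and it suffices to prove that $w_t\to0$.

For each constant $s\ge0$, the distance from $se$ to $(B-p)/t$ tends to zero. Since $B$ is pointwise,
$$\liminf_{t\downarrow0}Q_\psi(q_t-se)\ge0\qquad(\psi\in\mathcal D_+).\tag{3.1}$$
Fix $l\ge1$ and take the Bernstein weights $\psi_i=\binom li\phi^i(1-\phi)^{l-i}$ and nodes $s_i=i/l$, $0\le i\le l$. They satisfy
$$\sum\psi_i=1,\qquad\sum s_i\psi_i=\phi,\qquad\sum s_i^2\psi_i=\phi^2+\phi(1-\phi)/l .$$
Expanding the quadratic forms, we obtain
$$\sum_iQ_{\psi_i}(q_t-s_ie)=Q_1(q_t-\phi e)+\frac1lQ_{\phi(1-\phi)}(e)=-\|w_t\|^2+\frac1lQ_{\phi(1-\phi)}(e).$$
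By (3.1), $\limsup_{t\downarrow0}\|w_t\|^2\le Q_{\phi(1-\phi)}(e)/l$. Now let $l\to\infty$. ∎

The dimension enters only through the next lemma.

**LEMMA 3.2.** *Let $n\ge2m$ and $q\in P\setminus\mathcal C$. For every $N$ there are $\psi_1,\dots,\psi_N\in\mathcal D_+$ with disjoint supports such that $Q_{\psi_i}(q)<0$ for all $i$.*

*Proof.* For $x_0\in\overline\Omega$, $1\le l\le n/2$ and $0<r\le1/2$, we have
$$\int_{\Omega\cap\{|x-x_0|<r\}}|w|^2\le Cr^{2l}\log(1/r)\,\|w\|_{H^l}^2 .\tag{3.2}$$
Indeed, extend $w$ to $\mathbb R^n$ and split it at frequency $1/r$. The high-frequency part has squared $L^2$ norm at most $Cr^{2l}\|w\|_{H^l}^2$. By the Cauchy–Schwarz inequality, the low-frequency part has squared supremum norm at most $Cr^{2l-n}\log(1/r)\|w\|_{H^l}^2$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put
$$\chi_j(x)=\chi\big(j^{-1}\log(1/|x-x_0|)\big).$$
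This function equals $1$ near $x_0$. For $1\le l\le m$, its derivatives of order $l$ are bounded by $Cj^{-1}|x-x_0|^{-l}$ and are supported in the $j$ shells
$$\exp(-i-1)\le|x-x_0|\le\exp(-i),\qquad j\le i<2j .$$
By (3.2), each shell contributes at most $Cj^{-1}\|w\|_{H^l}^2$ to $\int|D^l\chi_j|^2|w|^2$. Leibniz's rule now shows that $\chi_jv$ is bounded in $H$ for each $v\in H$. It tends to zero in $L^2$, hence weakly in $H$.

Let $S$ be the set of $x\in\overline\Omega$ such that every neighborhood of $x$ contains the support of some $\psi\in\mathcal D_+$ with $Q_\psi(q)<0$. It suffices to show that $S$ is infinite. A partition of unity gives $Q_\psi(q)\ge0$ whenever $\psi\in\mathcal D_+$ vanishes near $S$. If $S$ is finite, let $\tilde\chi_j$ be the sum of the above cutoffs over $x_0\in S$. Then, for every $\psi\in\mathcal D_+$,
$$Q_\psi(q)=\lim_jQ_{(1-\tilde\chi_j)\psi}(q)\ge0,$$
contrary to $q\notin\mathcal C$. ∎

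Let $Z\subset M\times H^*$ be the set of pairs $(\lambda,f)$ for which some regular solution has a singular state. We now prove that $Z$ has infinite codimension.

**LEMMA 3.3.** *Let $n\ge2m$, let $X$ be a dense subspace of $H^*$, and let $N\ge1$. Then $Z$ is covered by countably many sets*
$$\{(\lambda,\ r+\Theta(\lambda,r)):\lambda\in\mathbb R^k,\ r\in W^\perp\},\tag{3.3}$$
*where $W\subset X$ has dimension $N$, $W^\perp$ is its orthogonal complement in $H^*$, and $\Theta:\mathbb R^k\times W^\perp\to W$ is Lipschitz.*

*Proof.* We use the maximum norm on $\mathbb R^N$. Let $D$ be the set of triples $\omega=(\lambda,f,u)$ such that $u$ is a regular solution whose state $p$ is singular.

*Step 1: data attached to a triple.* For each $\omega\in D$, choose $e_1,e_2,e_3\in\mathcal T(p)$ with $q=e_1+e_2-e_3\notin\mathcal C$. Take $\psi_1,\dots,\psi_N$ from Lemma 3.2. Choose $\phi_i\in\mathcal D_+$ equal to $1$ on the support of $\psi_i$ and to $0$ on the other supports. Define
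$$b(a)=\Big(\sum_ia_i\phi_i\Big)e_1\quad(a\in\mathbb R^N),\qquad\mathcal K=b([0,1]^N)\cup\{e_2,e_3\}.$$
By Lemma 3.1, $\mathcal K$ is a compact subset of $\mathcal T(p)$. If $a_i=1$, then $Q_{\psi_i}(b(a)+e_2-e_3)=Q_{\psi_i}(q)<0$. By compactness there is $\sigma>0$ such that
$$\operatorname{dist}(b(a)+e_2-e_3,\ \mathcal C)\ge\sigma\qquad\text{whenever }|a|=\max_ia_i=1.\tag{3.4}$$

The data $(\omega,b,e_2,e_3)$ lie in a separable metric space. By the Lindelöf property, it suffices to cover the pairs $(\lambda,f)$ coming from triples whose data are close to those of one fixed $\omega_0\in D$. Below, $b,e_2,e_3,\mathcal K,\sigma,L,c$ refer to $\omega_0$, and the constants $C$ depend only on $\omega_0$ and its data.

*Step 2: uniform pieces.* Let $\varepsilon>0$ be small. Since $X$ is dense and $H^*$ is infinite dimensional, there is an injective linear map $\Lambda:\mathbb R^N\to X$ with
$$\|\Lambda a-Lb(a)\|\le\varepsilon|a|.\tag{3.5}$$
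Since $F$ is $C^1$, there is a neighborhood $O$ of $\omega_0$ in which any two solution triples satisfy
$$\|f'-f-L(p'-p)\|\le\varepsilon\|p'-p\|+C|\lambda'-\lambda|.\tag{3.6}$$
Let $D_j$ consist of the triples in $D\cap O$ whose states satisfy
$$\operatorname{dist}(p+te,B)\le\varepsilon t\qquad(e\in\mathcal K,\ 0<t\le1/j).\tag{3.7}$$
The functions $e\mapsto t^{-1}\operatorname{dist}(p+te,B)$ are $1$-Lipschitz, so they tend to zero uniformly on compact subsets of $\mathcal T(p)$. Hence every triple whose data are sufficiently close to those of $\omega_0$ belongs to some $D_j$.

*Step 3: a cone condition.* We claim that, if $\varepsilon$ is small enough, any two triples in $D_j$ with $f'-f=\Lambda\tilde a+r$ and $|\tilde a|\le1/j$ satisfy
$$\varepsilon|\tilde a|\le\|r\|+|\lambda'-\lambda|.\tag{3.8}$$
Suppose not, and put $t=|\tilde a|>0$ and $a=\tilde a/t$. After exchanging the triples if necessary, $\max_ia_i=1$. Let $\delta=(p'-p)/t\in\mathcal C$. By (3.5) and (3.6),
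$$\|L(\delta-b(a))\|\le\varepsilon\|\delta\|+C\varepsilon .$$
For $c\varepsilon\le1/2$, Lemma 2.1(a) gives $\|\delta\|\le C$. Thus
$$\|L(\delta-b(a))\|\le C\varepsilon.\tag{3.9}$$
Applying (3.7) at both $p$ and $p'$, and using $B-B\subset\mathcal C$, we find
$$\operatorname{dist}(\delta+e'-e,\ \mathcal C)\le2\varepsilon\qquad(e,e'\in\mathcal K).\tag{3.10}$$

We use (3.10) twice. First take $e=b(a^+)$ and $e'=b(a^-)$, where $a^\pm$ are the positive and negative parts of $a$. Then $\delta-b(a)$ is within $2\varepsilon$ of $\mathcal C$, so (3.9) and Lemma 2.1(a) give $\|\delta-b(a)\|\le C\varepsilon$. Next take $e'=e_2$ and $e=e_3$ to obtain
$$\operatorname{dist}(b(a)+e_2-e_3,\ \mathcal C)\le C\varepsilon .$$
This contradicts (3.4) once $C\varepsilon<\sigma$, and proves (3.8).

*Step 4: the covering.* Put $W=\Lambda\mathbb R^N$ and write each load as $f=\Lambda a+r$ with $r\in W^\perp$. Split $D_j$ into countably many parts on which $a$ varies by at most $1/j$. By (3.8), on each part $a$ is a Lipschitz function of $(\lambda,r)$. Extending its coordinates to Lipschitz functions on $\mathbb R^k\times W^\perp$ gives (3.3). ∎

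**THEOREM 3.1.** *Let $n\ge2m$, let $B$ be pointwise maximal monotone, and let $T,\Phi,g$ be $C^1$ as in Section 2, with $M\subset\mathbb R^k$. There is a negligible set $\mathcal N\subset H^*$ such that, for $f\notin\mathcal N$, no regular solution of (2.2) at any $\lambda\in M$ has a singular state. For these loads:*

(a) *no regular branch has a corner;*

(b) *if $J$ is directionally differentiable, every regular branch is Fréchet differentiable at every point.*

*In particular, under (2.4), these conclusions hold for the unique solution on all of $M$.*

*Proof.* Let $\mathcal N$ be the projection of $Z$ to $H^*$. Apply Lemma 3.3 with $N=k+1$. Then $\mathcal N$ is covered by countably many sets
$$\{r+\Theta(\lambda,r):|\lambda|\le l,\ r\in W^\perp\},\qquad l\in\mathbb N.$$
Each is closed, since $\lambda$ ranges over a compact set. It meets each translate of $W$ in a Lipschitz image of a $k$-dimensional ball, which is null in dimension $k+1$. Thus $\mathcal N$ is negligible.

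Fix $f\notin\mathcal N$ and a point $\lambda$ of a regular branch, with state $p$. Suppose that $u'(\lambda;h_i)$ exists for $h_1$, $h_2$ and $h_3=h_1+h_2$. By (2.3), the derivatives $e_i=p'(\lambda;h_i)$ exist. They belong to $\mathcal T(p)$, and (2.5) gives $Le_i=-\partial_\lambda F\,h_i$. Hence $q=e_1+e_2-e_3$ satisfies $Lq=0$. As $p$ is not singular, $q\in\mathcal C$, so $q=0$ by Lemma 2.1(a). Since $u=U(\lambda,y)$ with $U$ of class $C^1$, this proves (a).

If $J$ is directionally differentiable, differentiation of $z\mapsto(Jz,z-RJz)$ shows that $L_0\mathcal T(p)=H^*$. Thus $\mathcal T(p)$ is itself pointwise maximal monotone. Given $h\in\mathbb R^k$, Lemma 2.1(b) provides $e\in\mathcal T(p)$ with $Le=-\partial_\lambda F\,h$. Choose $p_t=p+te+o(t)$ in $B$. Then $F(\lambda+th,p_t)=f+o(t)$, and Lemma 2.1(c) gives $p(\lambda+th)=p_t+o(t)$. So $u'(\lambda;h)$ exists for every $h$, and by (a) it is linear in $h$. For a Lipschitz map on a finite-dimensional space, this implies Fréchet differentiability. ∎

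Part (b) applies, for instance, to two-sided obstacles in $H^1_0(\Omega)$, whose resolvents are directionally differentiable [8, 10].

For one-sided constraints we can say more. Let $H$ consist of the fields in $H^1(\Omega;\mathbb R^d)$ that vanish on a given part of $\partial\Omega$. Let $\Sigma$ be a measurable subset of $\Omega$ or of $\partial\Omega$, and let $\nu:\overline\Omega\to\mathbb R^d$ be Lipschitz with $|\nu|=1$ on $\Sigma$. Write $v_\nu=v\cdot\nu$ and put
$$K=\{v\in H:v_\nu\ge0\text{ a.e. on }\Sigma\}.\tag{3.11}$$
This includes the obstacle problem and the Signorini problem of linear elasticity. For the scalar obstacle problem, limits of derivatives of the solution map were analyzed in [14]. Here we use a direct argument that also applies to systems.

**THEOREM 3.2.** *Let $n\ge2$, let $B$ be the normal cone operator of (3.11), let $g=1$, and let $T,\Phi$ be as in Theorem 3.1. For $f\notin\mathcal N$, every regular branch is of class $C^1$.*

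*Proof.* Recall that $(y,\xi)\in B$ means that $y\in K$, $\xi\le0$ on $K$ and $\langle\xi,y\rangle=0$. Testing with $sy\pm w$ shows that
$$|w_\nu|\le sy_\nu\text{ on }\Sigma\text{ for some }s\ge0\quad\Longrightarrow\quad\langle\xi,w\rangle=0.\tag{3.12}$$
Fix a point $\lambda$ of the branch, with state $p=(y,\xi)$. The function $\rho(v)=-\langle\xi,|v_\nu|\nu\rangle$ is a continuous seminorm. Let $V$ be its kernel, and let $V_0$ be the closure of the space of all $w$ satisfying the premise of (3.12). We use below that truncation is continuous on $H^1(\Omega)$.

We first show that $V\subset V_0$. Let $w\in V\cap K$ and $\zeta\in B(y)$. Then $\langle\xi,w\rangle=0$, so $(w,0)$ and $(0,\zeta)$ belong to $\mathcal T(p)$. Since $p$ is not singular, $\langle\zeta,w\rangle\ge0$. By the bipolar theorem, $-w$ lies in the closure of $K-\mathbb R_+y$. Thus there are $w_j\to w$ and $s_j\ge0$ with $w_{j,\nu}\le s_jy_\nu$ on $\Sigma$. The fields
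$$w_j+\big((w_{j,\nu})^--(w_\nu)^-\big)\nu$$
converge to $w$, and on $\Sigma$ their $\nu$-components lie in $[0,s_jy_\nu]$. Hence $w\in V_0$. Every $v\in V$ is the difference of $v+|v_\nu|\nu$ and $|v_\nu|\nu$, which belong to $V\cap K$. Therefore $V\subset V_0$.

Now let $\lambda_j\to\lambda$, $t_j\downarrow0$ and $h\in\mathbb R^k$. Let $(y_j,\xi_j)$ and $(y_j',\xi_j')$ be the states at $\lambda_j$ and $\lambda_j+t_jh$, and put
$$v_j=(y_j'-y_j)/t_j,\qquad\eta_j=(\xi_j'-\xi_j)/t_j .$$
These sequences are bounded, and $Gv_j+\eta_j\to\ell=-\partial_\lambda F\,h$. Pass to a subsequence with weak limit $(v,\eta)$.

On $\Sigma$ we have $(v_{j,\nu})^-\le y_{j,\nu}/t_j$. By (3.12) at $(y_j,\xi_j)$ and the inequality $\langle\xi_j',v_j\rangle\ge0$,
$$0\le-\langle\xi_j,|v_{j,\nu}|\nu\rangle=-\langle\xi_j,v_j\rangle\le t_j\langle\eta_j,v_j\rangle\to0 .$$
As $\xi_j\to\xi$, it follows that $\rho(v_j)\to0$, and so $v\in V$.

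Next let $|w_\nu|\le y_\nu$ on $\Sigma$. Put $r_j=|y_{j,\nu}-y_\nu|+|y'_{j,\nu}-y_\nu|$ and
$$\tilde w_j=w+\big((w_\nu-r_j)^+-(w_\nu+r_j)^--w_\nu\big)\nu .$$
Then $\tilde w_j\to w$, and $|\tilde w_{j,\nu}|\le\min(y_{j,\nu},y'_{j,\nu})$ on $\Sigma$. By (3.12), $\langle\eta_j,\tilde w_j\rangle=0$. Hence $\eta$ vanishes on $V_0$, and thus on $V$. Consequently $v$ is the unique solution of the linear problem
$$v\in V,\qquad\langle Gv,w\rangle=\langle\ell,w\rangle\quad\text{for all }w\in V.$$
Since $\langle\eta_j,v_j\rangle\ge0$, we have $\limsup\langle Gv_j,v_j\rangle\le\langle\ell,v\rangle=\langle Gv,v\rangle$. Coercivity gives $v_j\to v$ in norm.

The limit does not depend on the subsequence, on $\lambda_j$ or on $t_j$. Taking $\lambda_j=\lambda$ shows that $y'(\lambda;h)$ exists and is linear in $h$, at every point of the branch. Taking $t_j$ so small that $\|v_j-y'(\lambda_j;h)\|\le1/j$ shows that it is continuous in $\lambda$. Thus $y$ and $u=U(\lambda,y)$ are $C^1$. ∎

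Because the number of parameters is arbitrary, the regularity assumption can be removed for compact couplings, at the cost of finitely many equations.

**THEOREM 3.3.** *In the setting of Theorem 3.1, suppose that $T'$ is coercive and that $\Phi'$ and $g'$ are compact at every point. For every $f$ outside a negligible set, each solution $(\bar\lambda,\bar u)$ of (2.2) has a neighborhood in which (2.2) is equivalent to*
$$u=\hat u(\lambda,\theta),\qquad\theta=\pi\hat u(\lambda,\theta).$$
*Here $\pi$ is a projection of finite rank, and $\hat u$ is a Lipschitz map without corners on an open subset of $\mathbb R^k\times\pi H$. The map $\hat u$ is everywhere differentiable if $J$ is directionally differentiable, and is $C^1$ in the setting of Theorem 3.2.*

*Proof.* Let $\pi_l$ be orthogonal projections of finite rank increasing to the identity. In $\Phi$ and $g$, replace the argument $u$ by $u-\pi_lu+\theta$, and regard $\theta\in\pi_lH$ as a further parameter. Let $\mathcal N_l$ be the exceptional set of this problem, and let $f\notin\bigcup_l\mathcal N_l$.

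The solutions of (2.2) are exactly the solutions of the modified problem with $\theta=\pi_lu$. By compactness, $\Phi'(I-\pi_l)$ and $g'(I-\pi_l)$, evaluated at $(\bar\lambda,\bar u)$, tend to zero in norm. Hence, for large $l$, $\bar u$ is a regular solution of the modified problem at $(\bar\lambda,\pi_l\bar u)$. Take $\hat u$ to be its branch and apply Theorems 3.1 and 3.2. ∎

We close with the limits of these results. In all the examples $\Phi=0$ and $g=1$.

*Remark 3.1.* The condition $n\ge2m$ is necessary. Let $n<2m$, $H=H_0^m(\Omega)$ and $x_0\in\Omega$. Then $K=\{v:v(x_0)\ge0\}$ is a closed half-space, and its normal cone operator is pointwise by (2.1). Take $T_\lambda u=R(u-\lambda w)$ with $w(x_0)=1$. The solution is the projection of $R^{-1}f+\lambda w$ onto $K$, and it has a corner for every $f$.

Nor can general constraints on derivatives be admitted. In $H_0^1(\Omega)$, in any dimension, the conditions $\nabla v=0$ and $v\ge0$ on an interior ball define a half-space of a closed subspace, and the same example applies.

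*Remark 3.2.* The hypothesis on $J$ in Theorem 3.1(b) cannot be dropped. Let $H=L^2(\Omega)$, $T_\lambda u=u-\lambda$ and $Jz=j\circ z$. Here $j$ is Lipschitz, and $j'$ is a.e. the indicator function of a set such that both it and its complement meet every interval in positive measure. Then $B=J^{-1}-I$ is pointwise maximal monotone and $u(\lambda)=j(f+\lambda)$.

For $i\in\{0,1\}$ and $l\ge1$, consider the loads for which $\|(u(t)-u(0))/t-i\|<1/l$ for some $t\in(0,1/l)$. They form an open set. This set is dense, since it contains the simple functions with values in $\{j'=i\}$. Thus $u'(0;1)$ fails to exist for a residual set of loads.

*Remark 3.3.* In Theorem 3.2, $C^1$ cannot be replaced by $C^{1,s}$ for any $s>0$ when $n=2$. Let $H=H_0^1(\Omega)$, $\nu=1$ and $T_\lambda u=-\Delta u+\lambda$, let $\Sigma\subset\Omega$ be a closed disc, and let $f$ be any smooth load. The unconstrained solution $w_\lambda$ is affine in $\lambda$. Let $\lambda_0$ be the largest value for which $w_\lambda\ge0$ on $\Sigma$, and choose $x_0\in\Sigma$ with $w_{\lambda_0}(x_0)=0$.

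Then $u(\lambda)=w_\lambda$ for $\lambda\le\lambda_0$. For $\lambda=\lambda_0+t$ with $t>0$ small, we have $u(\lambda)-w_\lambda\ge ct$ on $\Sigma\cap\{|x-x_0|<ct\}$, with some $c>0$. By (3.2),
$$\|u(\lambda)-w_\lambda\|\ge c'\,t/\sqrt{\log(1/t)},$$
which excludes Hölder continuity of the derivative.
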